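\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\uh}{\underline{h}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries A short convergence proof for the doubly relaxed forward-Douglas--Rachford splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
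In this paper, we give a short and self-contained proof of the convergence theorems of Dao, Pham, and Tung for the doubly relaxed forward-Douglas--Rachford splitting, a method for minimizing the sum of two nonconvex functions and a difference-of-convex (DC) function. One two-sided inequality yields subsequential convergence. Under the Kurdyka--{\L}ojasiewicz property, one scalar sequence then yields finite length together with the linear and sublinear rates. The proof covers all the original parameter ranges, relies on no abstract convergence theorem, and sharpens the sublinear rate for the objective values.
\end{abstract}

{\small
\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05.
}

\section{Introduction}

Let $\HH$ be a finite-dimensional real Hilbert space. We are concerned with the problem
\begin{align}\label{eq:prob}
\min_{x\in\HH} F(x):=f(x)+g(x)+\bar h(x)-\uh(x),
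\end{align}
where $f$ and $\bar h$ have Lipschitz continuous gradients, $g$ is proper and lower semicontinuous, and $\uh$ is real-valued and convex. None of $f$, $g$, $\bar h$ needs to be convex, and neither $g$ nor $\uh$ needs to be differentiable.

For $\uh\equiv0$, a natural method for \eqref{eq:prob} is the \emph{Davis--Yin splitting} \cite{DY17}, which becomes the \emph{Douglas--Rachford splitting} if also $\bar h\equiv0$. Their convergence without convexity was proved in \cite{BZ21} and \cite{LP16}, respectively. Themelis and Patrinos \cite{TP20} shortened the Douglas--Rachford analysis by tracking the minimum value of a majorant of the objective, called an envelope. A Davis--Yin envelope was introduced in \cite{LY19} and has recently been used in \cite{Ate25} to study a damped iteration.

For $f\equiv0$, problem \eqref{eq:prob} is a generalized difference-of-convex (DC) program, usually treated by linearizing $\uh$ \cite{AN17}. Liu, Pong, and Takeda \cite{LPT19} obtained convergence of the whole sequence for nonsmooth $\uh$ by placing the conjugate of $\uh$ in the merit function.

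Dao, Pham, and Tung \cite{DPT24} combined these two lines of work in the \emph{doubly relaxed forward-Douglas--Rachford splitting} (DRFDR), which has a stepsize $\gamma$ and relaxation parameters $\theta$ and $\eta$. They proved subsequential convergence \cite[Theorem~3.8]{DPT24} and, under the Kurdyka--{\L}ojasiewicz (KL) property, full sequential convergence with rates \cite[Theorem~3.10]{DPT24}. Their descent estimate adds six relations and then tunes a parameter in Young's inequality. Their second theorem rests on the abstract framework of \cite{BDL22} and on adapting proofs from \cite{AB09}. Independently, Alcantara, Lee, and Takeda \cite{ALT24} analyzed the case $\theta=1$ by the envelope method. They obtained subsequential convergence for larger stepsizes, treating three ranges of $\eta$ separately.

In this work, we prove both theorems of \cite{DPT24} from textbook facts. We start from the envelope computation of \cite{TP20,ALT24}, which we carry out for all $\theta$ and $\eta$ at once. The rest of the analysis is shortened in three ways.
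\begin{enumerate}
\item We keep the middle term of the descent estimate. The resulting two-sided inequality \eqref{eq:key} replaces the separate descent, lower, and upper estimates for the merit function, and it transfers every rate to the objective values without loss.
\item Stationarity and the limit value both come from one passage to the limit in the majorant, as in majorization-minimization methods \cite{RHL13}. No calculus of limiting subdifferentials is needed.
\item One sequence $(T_n)$ bounds the remaining length of the trajectory and, given a KL exponent, satisfies the explicit recursion $T_{n+1}\leq T_n-\varepsilon T_n^m$. This replaces the abstract framework. It also removes the split into slow and fast steps that implicit recursions require in \cite[Theorem~2]{AB09} and \cite[Theorem~4]{FGP15}.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and proves a lemma on real sequences. Section~\ref{sec:algorithm} recalls the algorithm and proves the two theorems. Section~\ref{sec:conclusion} concludes.

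\section{Preliminaries}
\label{sec:prelim}

We exclude the trivial case $\HH=\{0\}$ and write $\mathbb N^*$ for the positive integers. Constants in $O(\cdot)$ do not depend on $n$. For a proper function $k\colon\HH\to(-\infty,+\infty]$ that is finite at $x$, the \emph{regular subdifferential} $\widehat\partial k(x)$ consists of all $v$ such that
\begin{align*}
k(y)\geq k(x)+\langle v,y-x\rangle+o(\|y-x\|)\quad\text{as }y\to x.
\end{align*}
The \emph{limiting subdifferential} $\partial k(x)\supseteq\widehat\partial k(x)$ consists of all limits of vectors $v_n\in\widehat\partial k(x_n)$ with $x_n\to x$ and $k(x_n)\to k(x)$. By definition, $0$ is a regular subgradient at any minimizer, and a sum of regular subgradients is a regular subgradient of the sum.

We use the following standard facts; see, e.g., \cite{BC17,RW98}. If $k\colon\HH\to\mathbb R$ is convex, then $k$ is continuous, both subdifferentials equal the convex one, and $\partial k$ has closed graph and is bounded on bounded sets. Its \emph{conjugate} $k^*(v):=\sup_y(\langle v,y\rangle-k(y))$ satisfies
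\begin{align}\label{eq:fenchel}
v\in\partial k(y)\quad\Longrightarrow\quad k^*(v)=\langle v,y\rangle-k(y)\ \text{ and }\ y\in\widehat\partial k^*(v).
\end{align}

For differentiable $k$, set $D_k(y,x):=k(y)-k(x)-\langle\nabla k(x),y-x\rangle$. If $\nabla k$ is $\kappa$-Lipschitz continuous, then $|D_k(y,x)|\leq\frac\kappa2\|y-x\|^2$. If $k$ is \emph{$\alpha$-convex}, meaning that $k-\frac\alpha2\|\cdot\|^2$ is convex, then $D_k(y,x)\geq\frac\alpha2\|y-x\|^2$, and hence $\langle\nabla k(y)-\nabla k(x),y-x\rangle\geq\alpha\|y-x\|^2$. Expanding the definition gives two forms of the \emph{three-point identity} \cite{CT93}:
\begin{subequations}
\begin{align}
D_k(y,x)-D_k(y,x^+)&=\langle\nabla k(x^+)-\nabla k(x),y-x\rangle-D_k(x,x^+)\label{eq:3a}\\
&=\langle\nabla k(x^+)-\nabla k(x),y-x^+\rangle+D_k(x^+,x).\label{eq:3b}
\end{align}
\end{subequations}

A \emph{desingularizing function} is a continuous concave $\varphi\colon[0,\delta)\to[0,+\infty)$, where $\delta>0$, that vanishes at $0$ and has a positive continuous derivative on $(0,\delta)$. A proper lower semicontinuous $k$ is a \emph{KL function} if each $\overline x$ with $\partial k(\overline x)\neq\varnothing$ admits an open neighborhood $U$ and a desingularizing function $\varphi$ such that
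\begin{align}\label{eq:KL}
\varphi'(k(x)-k(\overline x))\dist(0,\partial k(x))\geq1\quad\text{for all }x\in U\text{ with }0<k(x)-k(\overline x)<\delta.
\end{align}
It has \emph{exponent} $\lambda\in[0,1)$ if one can always take $\varphi(t)=ct^{1-\lambda}$, with $c>0$ depending on $\overline x$.

The next lemma contains the whole of the finite-length and rate analysis. Its first step is the classical estimate of \cite{AB09}. The simplification is to run the rate argument on the telescoping sequence $T_n$ itself.

\begin{lemma}\label{l:scalar}
Let $(a_n)_{n\in\mathbb N^*}$ and $(d_n)_{n\in\mathbb N^*}$ be nonnegative sequences tending to $0$, and set $e_n:=d_{n-1}+d_n$. Suppose that there are $K>0$ and a desingularizing function $\varphi$ such that, for all large $n$,
\begin{align*}
d_n^2\leq K(a_n-a_{n+1}),\qquad\text{and}\qquad\varphi'(a_n)e_n\geq1\ \text{ if }a_n>0.
\end{align*}
Then $R_n:=\sum_{j\geq n}d_j$ is finite. If $\varphi(t)=ct^{1-\lambda}$ with $\lambda\in[0,1)$, then the following hold:
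\begin{enumerate}
\item If $\lambda=0$, then $R_n=a_n=0$ for all large $n$.
\item If $0<\lambda\leq\frac12$, then $R_n=O(\rho^n)$ and $a_n=O(\rho^n)$ for some $\rho\in(0,1)$.
\item If $\lambda>\frac12$, then $R_n=O\big(n^{-\frac{1-\lambda}{2\lambda-1}}\big)$ and $a_n=O\big(n^{-\frac1{2\lambda-1}}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Throughout, $n$ is large. The hypotheses and the concavity of $\varphi$ give
\begin{align*}
d_n^2\leq K\big(\varphi(a_n)-\varphi(a_{n+1})\big)e_n.
\end{align*}
This includes the case $a_n=0$, in which $d_n=a_{n+1}=0$. By the AM--GM inequality, $4d_n\leq4K(\varphi(a_n)-\varphi(a_{n+1}))+e_n$, which rearranges to
\begin{align}\label{eq:T}
e_n\leq T_n-T_{n+1},\qquad\text{where }T_n:=4K\varphi(a_n)+2d_{n-1}.
\end{align}
Summing, we obtain $R_n\leq T_n<+\infty$.

Now let $\varphi(t)=ct^{1-\lambda}$. If $\lambda=0$, then $a_n>0$ forces $ce_n\geq1$. Since $e_n\to0$, this proves (i).

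If $\lambda>0$, then $a_n^\lambda\leq ce_n$, so $T_n=O(e_n^{(1-\lambda)/\lambda}+e_n)=O(e_n^{1/m})$ with $m:=\max\{1,\frac\lambda{1-\lambda}\}$. By \eqref{eq:T}, there is $\varepsilon\in(0,1)$ such that
\begin{align*}
T_{n+1}\leq T_n-\varepsilon T_n^m.
\end{align*}
For $\lambda\leq\frac12$, we have $m=1$ and $T_n=O((1-\varepsilon)^n)$. For $\lambda>\frac12$, we have $m-1=\frac{2\lambda-1}{1-\lambda}>0$. Unless $T_n$ is eventually zero, the convexity of $t\mapsto t^{1-m}$ gives
\begin{align*}
T_{n+1}^{1-m}-T_n^{1-m}\geq(m-1)T_n^{-m}(T_n-T_{n+1})\geq(m-1)\varepsilon,
\end{align*}
so $T_n=O(n^{-1/(m-1)})$. As $R_n\leq T_n$ and $a_n=O(T_n^{1/(1-\lambda)})$, we get (ii) and (iii).
\end{proof}

\section{Doubly relaxed forward-Douglas--Rachford splitting}
\label{sec:algorithm}

Write $\prox_{\gamma k}(x):=\argmin_{y\in\HH}\big(k(y)+\frac1{2\gamma}\|y-x\|^2\big)$. The algorithm and the assumptions below are those of \cite{DPT24}.

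\begin{algorithm}[DRFDR]\label{algo}
Fix $y_0,z_0\in\HH$, $\gamma>0$, $\theta\in(0,1]$, and $\eta>0$. For $n=0,1,\dots$, choose $y_n^*\in\partial\uh(y_n)$ and
\begin{align*}
\left\{
\begin{aligned}
&x_{n+1}\in\prox_{\gamma f}(z_n),\\
&y_{n+1}\in\prox_{\theta\gamma g}\big((\theta+1)x_{n+1}-\theta z_n-\theta\gamma\nabla\bar h(x_{n+1})+\theta\gamma y_n^*\big),\\
&z_{n+1}=z_n+\eta(y_{n+1}-x_{n+1}).
\end{aligned}
\right.
\end{align*}
\end{algorithm}

\begin{assumption}[Standing assumptions]\label{a:standing}
The functions $f,\bar h\colon\HH\to\mathbb R$ are differentiable, and their gradients are Lipschitz continuous with constants $\kappa$ and $\ell$, respectively. Moreover, $f$ is $\alpha$-convex with $\alpha\geq-\kappa$, $g\colon\HH\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $\uh\colon\HH\to\mathbb R$ is convex.
\end{assumption}

This assumption is in force from here on. The two bounds on $D_f$ show that $\alpha\leq\kappa$. We fix a sequence generated by Algorithm~\ref{algo} and, for $n\in\mathbb N^*$, put
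\begin{align*}
X_n:=(x_n,y_n,z_n),\qquad r_n:=y_n-x_n,\qquad d_n:=\|x_{n+1}-x_n\|.
\end{align*}
With $G:=f+g+\bar h$ and $\psi:=\frac1{2\theta\gamma}\|\cdot\|^2-f-\bar h$, we define
\begin{align*}
M_n(y):=G(y)+D_\psi(y,x_n)-\uh(y_{n-1})-\langle y^*_{n-1},y-y_{n-1}\rangle\qquad\text{and}\qquad L_n:=M_n(y_n).
\end{align*}
By \eqref{eq:LL} below, $(L_n)$ is the merit sequence of \cite{DPT24}. For the description of envelopes by Bregman distances such as $D_\psi$, see \cite{ATP21}.

\begin{lemma}\label{l:basic}
For $n\in\mathbb N^*$, the following hold:
\begin{enumerate}
\item\label{l:basic_z} $z_{n-1}=x_n+\gamma\nabla f(x_n)$ and $\eta r_n=x_{n+1}-x_n+\gamma(\nabla f(x_{n+1})-\nabla f(x_n))$.
\item\label{l:basic_step} $\|r_n\|=O(d_n)$ and $\|X_{n+1}-X_n\|=O(d_n+d_{n+1})$.
\item\label{l:basic_min} $y_n$ minimizes $M_n$. In particular, $L_n$ is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
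(i): Use the optimality condition for $x_n$ and the relation $\eta r_n=z_n-z_{n-1}$.

(ii): By (i), $\eta\|r_n\|\leq(1+\gamma\kappa)d_n$. Also $y_n=x_n+r_n$ and $z_{n+1}-z_n=\eta r_{n+1}$.

(iii): By (i), $y_n\in\prox_{\theta\gamma g}\big(x_n-\theta\gamma(\nabla(f+\bar h)(x_n)-y^*_{n-1})\big)$. Up to an additive constant, the objective of this proximal problem is
\begin{align}\label{eq:M}
M_n(y)&=g(y)+(f+\bar h)(x_n)+\langle\nabla(f+\bar h)(x_n),y-x_n\rangle+\frac1{2\theta\gamma}\|y-x_n\|^2\notag\\
&\quad-\uh(y_{n-1})-\langle y^*_{n-1},y-y_{n-1}\rangle,
\end{align}
which proves the claim.
\end{proof}

The parameters enter the analysis only through the two conditions
\begin{align}\label{eq:param}
\sigma>0\quad\text{and}\quad\theta\gamma(\kappa+\ell)\leq1,
\end{align}
where
\begin{align*}
\sigma:=2-\eta+(\eta\theta+2-2\theta)\alpha\gamma-(\eta+2|\eta-1|)\theta\ell\gamma-2\theta\kappa(\kappa+\ell)\gamma^2.
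\end{align*}
The next proof follows the computation in \cite[Theorem~4.1]{TP20} and \cite[Section~3.2]{ALT24}, where $\theta=1$; see also \cite[Lemmas~5 and~6]{Ate25}.

\begin{lemma}[Sufficient decrease]\label{l:key}
For all $n\in\mathbb N^*$,
\begin{align}\label{eq:key}
L_{n+1}\ \leq\ F(y_n)+D_\psi(y_n,x_{n+1})\ \leq\ L_n-\frac\sigma{2\eta\theta\gamma}d_n^2.
\end{align}
\end{lemma}
\begin{proof}
The middle term equals $M_{n+1}(y_n)$, so the first inequality follows from Lemma~\ref{l:basic}\ref{l:basic_min}.

For the second, set $s:=x_{n+1}-x_n$, $p:=\nabla f(x_{n+1})-\nabla f(x_n)$, and $q:=\nabla\bar h(x_{n+1})-\nabla\bar h(x_n)$. Then $\langle p,s\rangle\geq\alpha d_n^2$, $\|p\|\leq\kappa d_n$, and $\|q\|\leq\ell d_n$. By Lemma~\ref{l:basic}\ref{l:basic_z},
\begin{align*}
\eta(y_n-x_n)=s+\gamma p\quad\text{and}\quad\eta(y_n-x_{n+1})=(1-\eta)s+\gamma p.
\end{align*}
Apply \eqref{eq:3a} to $\frac1{2\theta\gamma}\|\cdot\|^2-f$ and \eqref{eq:3b} to $\bar h$, and subtract. Since $\theta\leq1$, we get
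\begin{align*}
&\eta\big(D_\psi(y_n,x_n)-D_\psi(y_n,x_{n+1})\big)\\
&\quad\geq\Big\langle\frac s{\theta\gamma}-p,\,s+\gamma p\Big\rangle-\langle q,(1-\eta)s+\gamma p\rangle-\frac\eta2\Big(\frac1{\theta\gamma}-\alpha+\ell\Big)d_n^2\\
&\quad\geq\bigg[\frac1{\theta\gamma}+\Big(\frac1\theta-1\Big)\alpha-\gamma\kappa^2-\ell\big(|\eta-1|+\gamma\kappa\big)-\frac\eta2\Big(\frac1{\theta\gamma}-\alpha+\ell\Big)\bigg]d_n^2=\frac\sigma{2\theta\gamma}d_n^2.
\end{align*}
It remains to note that $F(y_n)+D_\psi(y_n,x_n)\leq L_n$, because $y^*_{n-1}\in\partial\uh(y_{n-1})$.
\end{proof}

We next check that \eqref{eq:param} covers the three parameter regimes of \cite[Theorem~3.8]{DPT24}. For $\kappa>0$, these are expressed through $B:=(\eta\theta+2-2\theta)\alpha-(3\eta-2)\theta\ell$ and
\begin{align*}
\Delta:=B^2-8(\eta-2)\theta\kappa(\kappa+\ell),\qquad\underline\gamma:=\frac{B-\sqrt\Delta}{4\theta\kappa(\kappa+\ell)},\qquad\overline\gamma:=\frac{B+\sqrt\Delta}{4\theta\kappa(\kappa+\ell)}.
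\end{align*}
For $\theta=1$, the factorization used below appears in \cite[(3.31)]{ALT24}.

\begin{lemma}[Conditions on the parameters]\label{l:param}
Each of the following implies \eqref{eq:param}:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\kappa>0$, $\eta<2$, $(\eta-1)\ell\geq0$, and $\gamma\in(0,\overline\gamma)$.
\item $\kappa>0$, $2\leq\eta<2+\frac{2\kappa}{\theta(\kappa+\ell)}$, $\alpha>\frac{(3\eta-2)\theta\ell+2\sqrt{2(\eta-2)\theta\kappa(\kappa+\ell)}}{\eta\theta+2-2\theta}$, and $\gamma\in(\underline\gamma,\overline\gamma)$.
\item $\kappa=0$, $\eta<2$, and either $\eta\leq1$ and $\theta\ell\gamma<1$, or $\eta>1$ and $(3\eta-2)\theta\ell\gamma<2-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $\Delta>B^2$, so $\underline\gamma<0$. In (b), the bound on $\alpha$ gives $\Delta>0$. In both cases $|\eta-1|\ell=(\eta-1)\ell$, and therefore $\sigma=2\theta\kappa(\kappa+\ell)(\gamma-\underline\gamma)(\overline\gamma-\gamma)>0$. In (c), $\alpha=0$, and the condition on $\gamma$ says exactly that $\sigma>0$.

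Since $\alpha\leq\kappa$ and $\eta+2|\eta-1|\geq2-\eta$,
\begin{align*}
0<\sigma&\leq2-\eta+(\eta\theta+2-2\theta)\kappa\gamma-(2-\eta)\theta\ell\gamma-2\theta\kappa(\kappa+\ell)\gamma^2\\
&=\big(1-\theta\gamma(\kappa+\ell)\big)(2-\eta+2\kappa\gamma).
\end{align*}
If $\theta\gamma(\kappa+\ell)>1$, then both factors are negative, so $\eta>2+2\kappa\gamma\geq2+\frac{2\kappa}{\theta(\kappa+\ell)}$. Each of (a), (b), and (c) excludes this.
\end{proof}

\begin{theorem}[Subsequential convergence]\label{t:sub}
Let Assumption~\ref{a:standing} hold and let $F$ be coercive. Suppose that \eqref{eq:param} holds, as it does in cases {\rm(a)--(c)} of Lemma~\ref{l:param}. Then the following hold:
\begin{enumerate}
\item $(x_n,y_n,z_n,y^*_{n-1})_{n\in\mathbb N^*}$ is bounded and $\sum_{n=1}^{+\infty}\|X_{n+1}-X_n\|^2<+\infty$. In particular, $X_{n+1}-X_n\to0$.
\item Each cluster point $(\overline x,\overline y,\overline z)$ of $(X_n)_{n\in\mathbb N^*}$ satisfies $\overline x=\overline y$,
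\begin{align*}
\lim_{n\to+\infty}L_n=\lim_{n\to+\infty}F(y_n)=F(\overline y),\quad\text{and}\quad0\in\partial(f+g+\bar h)(\overline y)-\partial\uh(\overline y).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
(i): As $\nabla(f+\bar h)$ is Lipschitz continuous with constant $\kappa+\ell\leq\frac1{\theta\gamma}$,
\begin{align}\label{eq:D}
0\leq D_\psi(y,x)\leq\frac1{\theta\gamma}\|y-x\|^2\quad\text{for all }x,y\in\HH.
\end{align}
Thus \eqref{eq:key} shows that $(L_n)$ is nonincreasing and that $F(y_n)\leq L_n$. Being lower semicontinuous and coercive, $F$ is bounded below, so $L_n$ decreases to some $\overline L\in\mathbb R$. With $a_n:=L_n-\overline L$ and $K:=2\eta\theta\gamma/\sigma$, we have
\begin{align}\label{eq:decrease}
d_n^2\leq K(a_n-a_{n+1}).
\end{align}
Hence $\sum_n d_n^2<+\infty$, and Lemma~\ref{l:basic}\ref{l:basic_step} gives $\sum_n\|X_{n+1}-X_n\|^2<+\infty$ and $r_n\to0$. Since $F(y_n)\leq L_1$, the sequence $(y_n)$ is bounded. Then so are $x_n=y_n-r_n$, $z_{n-1}=x_n+\gamma\nabla f(x_n)$, and $y_n^*\in\partial\uh(y_n)$.

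(ii): The middle term of \eqref{eq:key} lies in $[\overline L,\overline L+a_n]$, and $\|y_n-x_{n+1}\|\leq\|r_n\|+d_n=O(d_n)$. By \eqref{eq:D} and \eqref{eq:decrease},
\begin{align}\label{eq:values}
|F(y_n)-\overline L|\leq a_n+D_\psi(y_n,x_{n+1})=O(a_n),
\end{align}
so $F(y_n)\to\overline L$. Take a subsequence along which $(X_n,y^*_{n-1})\to(\overline x,\overline y,\overline z,\overline v)$. Since $r_n\to0$ and $y_n-y_{n-1}\to0$, we have $\overline x=\overline y$ and $\overline v\in\partial\uh(\overline y)$. Passing to the limit in $L_n\leq M_n(y)$ and using the lower semicontinuity of $F$, we obtain, for every $y\in\HH$,
\begin{align*}
F(\overline y)\leq\overline L\leq G(y)+D_\psi(y,\overline y)-\uh(\overline y)-\langle\overline v,y-\overline y\rangle.
\end{align*}
The choice $y=\overline y$ gives $\overline L=F(\overline y)$. For general $y$, \eqref{eq:D} gives $G(y)\geq G(\overline y)+\langle\overline v,y-\overline y\rangle-\frac1{\theta\gamma}\|y-\overline y\|^2$. Thus $\overline v\in\widehat\partial G(\overline y)\cap\partial\uh(\overline y)$, which completes the proof.
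\end{proof}

\begin{remark}[Range of the parameters]
The descent estimate \cite[Lemma~3.6]{DPT24} assumes $(\eta-1)\ell\geq0$, which fails in the part of case (c) where $\eta<1$ and $\ell>0$. Lemma~\ref{l:key} has no such restriction, so that part is covered here. Condition \eqref{eq:param} also admits $\eta<1$ when both $\kappa$ and $\ell$ are positive. We do not attempt to recover the larger stepsizes that \cite{TP20,ALT24} obtain for $\theta=1$.
\end{remark}

The KL hypothesis of \cite{DPT24} concerns the function $\LL\colon\HH^5\to(-\infty,+\infty]$ given by $\LL(x,y,z,u,v):=g(y)+\uh^*(v)+S(x,y,z,u,v)$, whose differentiable part is
\begin{align*}
S(x,y,z,u,v):=f(x)+\bar h(x)+\langle u,y-x\rangle-\langle v,y\rangle+\frac1\gamma\langle z-x,y-x\rangle-\frac{2\eta\theta-1}{2\theta\gamma}\|y-x\|^2.
\end{align*}

\begin{theorem}[Full sequential convergence]\label{t:full}
In the setting of Theorem~\ref{t:sub}, let $\LL$ be a KL function. Then $\sum_{n=1}^{+\infty}\|X_{n+1}-X_n\|<+\infty$, and $(X_n)_{n\in\mathbb N^*}$ converges to a point $\tilde X=(\tilde x,\tilde y,\tilde z)$ such that
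\begin{align*}
\tilde x=\tilde y\quad\text{and}\quad0\in\partial(f+g+\bar h)(\tilde y)-\partial\uh(\tilde y).
\end{align*}
If $\LL$ has exponent $\lambda\in[0,1)$, then the following hold:
\begin{enumerate}
\item \emph{(Finite convergence)} If $\lambda=0$, then $X_n=\tilde X$ for all large $n$.
\item \emph{(Linear convergence)} If $0<\lambda\leq\frac12$, then, for some $\Gamma>0$, some $\rho\in(0,1)$, and all $n\in\mathbb N^*$,
\begin{align*}
\|X_n-\tilde X\|\leq\Gamma\rho^n\quad\text{and}\quad|F(y_n)-F(\tilde y)|\leq\Gamma\rho^n.
\end{align*}
\item \emph{(Sublinear convergence)} If $\lambda>\frac12$, then, for some $\Gamma>0$ and all $n\in\mathbb N^*$,
\begin{align*}
\|X_n-\tilde X\|\leq\Gamma n^{-\frac{1-\lambda}{2\lambda-1}}\quad\text{and}\quad|F(y_n)-F(\tilde y)|\leq\Gamma n^{-\frac1{2\lambda-1}}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{l:scalar} to $a_n=L_n-\overline L$ and $d_n$. Its first hypothesis is \eqref{eq:decrease}, and we now verify the second.

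Let $w_n:=(x_n,y_n,z_n,\nabla\bar h(x_n),y^*_{n-1})$, a bounded sequence. By Lemma~\ref{l:basic}\ref{l:basic_z} and the $z$-update, $z_n-x_n=\gamma\nabla f(x_n)+\eta r_n$. Inserting this in $S$ and using \eqref{eq:fenchel} and \eqref{eq:M}, we find
\begin{align}\label{eq:LL}
\LL(w_n)=M_n(y_n)=L_n.
\end{align}
With $g_n^*:=y^*_{n-1}-\nabla(f+\bar h)(x_n)-\frac1{\theta\gamma}r_n$, the same substitution gives
\begin{align*}
\nabla S(w_n)=\Big(\frac{\eta\theta-\theta-1}{\theta\gamma}r_n,\ -g_n^*-\frac\eta\gamma r_n,\ \frac1\gamma r_n,\ r_n,\ -y_n\Big).
\end{align*}
Here $g_n^*\in\widehat\partial g(y_n)$ because $y_n$ minimizes \eqref{eq:M}, and $y_{n-1}\in\widehat\partial\uh^*(y^*_{n-1})$ by \eqref{eq:fenchel}. Hence
\begin{align*}
\xi_n:=\nabla S(w_n)+(0,g_n^*,0,0,y_{n-1})\in\widehat\partial\LL(w_n).
\end{align*}
Each component of $\xi_n$ is a fixed multiple of $r_n$ or of $y_n-y_{n-1}$. By Lemma~\ref{l:basic}\ref{l:basic_step}, there is $C>0$ such that $\|\xi_n\|\leq C(d_{n-1}+d_n)=Ce_n$ for $n\geq2$.

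As in the proof of Theorem~\ref{t:sub}(ii), every cluster point of $(w_n)$ has the form $\overline w=(\overline y,\overline y,\overline z,\overline u,\overline v)$ with $\overline v\in\partial\uh(\overline y)$. By \eqref{eq:fenchel}, $\LL(\overline w)=F(\overline y)=\overline L=\lim_n\LL(w_n)$. Since $\xi_n\to0$, it follows that $0\in\partial\LL(\overline w)$, so \eqref{eq:KL} applies to $\LL$ at $\overline w$.

Following \cite[Lemma~6]{BST14}, cover the compact set of cluster points by finitely many of the neighborhoods in \eqref{eq:KL}, with desingularizing functions $\varphi_1,\dots,\varphi_N$. Let $\varphi:=C(\varphi_1+\dots+\varphi_N)$ on their common domain. For large $n$, $a_n$ lies in this domain and $w_n$ lies in one of the neighborhoods, say the $i$th. If $a_n>0$, then
\begin{align*}
\varphi'(a_n)e_n\geq\varphi_i'(a_n)\|\xi_n\|\geq1,
\end{align*}
as required. When $\LL$ has exponent $\lambda$, we take each $\varphi_i$, and hence $\varphi$, to be a multiple of $t^{1-\lambda}$.

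Lemmas~\ref{l:scalar} and~\ref{l:basic}\ref{l:basic_step} now give $\sum_{j\geq n}\|X_{j+1}-X_j\|=O(R_n)$ with $R_n<+\infty$. Thus $(X_n)$ converges, and Theorem~\ref{t:sub}(ii) gives the stated properties of its limit. Together with \eqref{eq:values}, we have
\begin{align*}
\|X_n-\tilde X\|=O(R_n)\quad\text{and}\quad|F(y_n)-F(\tilde y)|=O(a_n).
\end{align*}
Items (i)--(iii) follow from the corresponding items of Lemma~\ref{l:scalar}, with $\Gamma$ enlarged to cover finitely many initial indices.
\end{proof}

\begin{remark}[Comparison of the rates]
In \cite[Theorem~3.10]{DPT24}, the linear rate is written as $\Gamma\rho^{n/2}$, which is the same statement after renaming $\rho$. The sublinear bound given there for the objective values is $\Gamma n^{-\frac{1-\lambda}{2\lambda-1}}$, which Theorem~\ref{t:full}(iii) improves. The gain comes from \eqref{eq:values}, and the resulting order is the one known for monotone descent methods \cite[Theorem~4]{FGP15}.
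\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The convergence theory of the DRFDR follows from the two-sided inequality \eqref{eq:key} and the telescoping inequality \eqref{eq:T}. These give all the conclusions of \cite[Theorems~3.8 and~3.10]{DPT24} under the same hypotheses, including the same KL function, with a somewhat larger parameter range and a better sublinear rate for the objective values. Lemma~\ref{l:scalar} does not refer to the algorithm, so it also applies to other descent methods whose subgradients are controlled by two consecutive steps.

\end{document}
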